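# The Entropic Index: Exact Exponents for Offline Discounted Reinforcement Learning under General Recursive Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the offline sample complexity of a tabular discounted MDP depends on the risk measure applied recursively to its rewards. To each law-invariant risk measure $\rho$, risk-averse or risk-seeking, we attach one number, its *entropic index* $\beta_\rho$. Write $H=1/(1-\gamma)$ and let the target accuracy be $\eta H$. With $S$ states and single-policy concentrability $C$, the minimax sample complexity is $SC\,\eta^{-(\beta_\rho+o(1))H}$ as $\gamma\to1$, for every $\rho$ satisfying a tail condition. This covers CVaR, mean-variance, entropic risk and all spectral measures of finite index. For arbitrary $\rho$, the exponent per unit of horizon lies between $\beta_\rho\log(1/\eta)$ and $\beta_\rho(1/\eta-1)$, and both ends are attained. One pessimistic algorithm achieves all the upper bounds. For risk measures that vary with $\gamma$, we give a necessary and sufficient condition for polynomial sample complexity.

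## 1 Introduction

When rare losses matter, the expected return is a poor objective for reinforcement learning (RL). A standard remedy replaces the expectation in the Bellman equation by a risk measure [18]. Common choices are conditional value-at-risk (CVaR), mean-variance, the entropic risk measure (ERM) and entropic value-at-risk (EVaR). The applications that call for such objectives often rule out exploration, so the policy has to be learned from logged data.

Bahrami, Mortensen and Talebi [1] studied this offline problem for recursive ERM with parameter $\beta$. They proved that a factor $e^{|\beta|/(1-\gamma)}$ is necessary. Their upper bound also contains $1/d^\star_{\min}$, the inverse of the smallest optimal occupancy.

Their lower bound suggests that the exponential utility is to blame, and that another risk measure would be cheaper. With a generative model this is so, since CVaR and mean-variance then have polynomial sample complexity [7, 8]. We ask what each risk measure costs offline. The answer is that ERM is the universal case: under a tail condition, a risk measure costs as much as ERM with an explicit parameter.

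### 1.1 Main Contributions and Paper Organization

For a risk-averse $\rho$, define
$$\beta_\rho=\inf\big\{\beta(1+c):\ \beta>0,\ c\ge0,\ \rho(X)\ge \mathrm{ERM}_\beta(X)-c\ \text{ for all }X\big\}.\tag{1}$$
Risk-seeking measures are handled by reflection. Let $N^\star$ be the minimax number of samples needed for accuracy $\varepsilon=\eta H$, where $H=1/(1-\gamma)$.

**Every risk measure.** The index is positive unless $\rho$ is the expectation. For fixed $\eta\in(0,1)$ and $\gamma\to1$,
$$\beta_\rho\log\frac1\eta-o(1)\ \le\ \frac1H\log\frac{N^\star}{SC}\ \le\ \beta_\rho\Big(\frac1\eta-1\Big)+o(1).$$

**Exact exponents.** The left side is the truth for every *regular* $\rho$, and the right side is the truth for EVaR (Corollary 1). In particular:

| Risk measure | $\lim_{\gamma\to1} H^{-1}\log(N^\star/SC)$ |
|---|---|
| ERM with parameter $\beta\ne0$ | $\lvert\beta\rvert\log(1/\eta)$ |
| CVaR at level $\tau$ | $\log(1/\tau)\log(1/\eta)$ |
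| Spectral measure with density $\sigma$ | $\big(\int_0^1\sigma\log\sigma\big)\log(1/\eta)$ |
| Monotone version of $\mathbb E-\frac b2\mathrm{Var}$ | $\log(1+2b)\log(1/\eta)$ |
| EVaR at level $\tau$ | $\log(1/\tau)\,(1/\eta-1)$ |

For $0<b\le1$, mean-variance is therefore exponentially *harder* offline than $\mathrm{ERM}_b$, which it approximates to second order. This reverses their order under a generative model.

**Polynomial learnability.** Measures that vary with $\gamma$ are learnable with polynomially many samples exactly when they are dominated by ERM with parameter $O(H^{-1}\log H)$, in the sense of Corollary 2.

Sections 2 and 3 cover earlier work and definitions. Section 4 gives the algorithm and its guarantee, and Section 5 gives the lower bounds. Section 6 proves the guarantee and Section 7 concludes. The remaining proofs are in the appendices.

## 2 Related Work

### 2.1 Risk-neutral Offline RL

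Pessimism under single-policy concentrability is analyzed in [3], and the minimax rate $SCH^3/\varepsilon^2$ is established in [2]. We use the clipped coefficient of [2]. Like [1, 2], we use the leave-one-out device of [4].

### 2.2 Risk-sensitive RL

With a generative model, recursive ERM is treated in [5, 6], CVaR in [8], and optimized certainty equivalents (OCEs) in [7]. Every state can be sampled there, so the probability of reaching a state plays no role.

The closest lower bound to ours is due to Du, Wang and Huang [9]. For online episodic iterated CVaR, they show that a factor $\tau^{-(H-1)/2}$ in the regret is necessary and sufficient. Their instance hides a decision at the end of a chain that is rarely completed. We use the same idea, with a new chain that works for any risk measure. For recursive OCEs, [10] gives a regret upper bound containing a product of slopes of the utility.

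Confidence bounds that shift an empirical distribution function appear in [15]. The convexity step in Lemma 3(a) is borrowed from the theory of quadratic backward stochastic differential equations [16].

### 2.3 Risk-sensitive Offline RL

The guarantees in [11, 12, 13] assume that the data cover occupancies under perturbed dynamics. Like [1], we assume coverage only under the true dynamics.

For episodic recursive OCEs, [14] states a bound that is polynomial in the horizon under this weaker coverage. Theorem 2 rules out a discounted analogue. We also could not reconcile that statement with the CVaR chain of [9], on which uniform logging has concentrability at most the number of actions.

We know of no earlier work that gives matching exponents for a general class of risk measures.

## 3 Background

**Notations.** Rewards and values take finitely many values. We write $\mathrm{sp}(X)=\max X-\min X$, $Pv=\sum_xP(x)v(x)$ and $x_+=\max\{x,0\}$. The norm $\|\cdot\|$ is the maximum norm. We use the Gibbs formula
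$$\mathrm{KL}(Q\|P)=\sup_h\,\{Qh-\log Pe^h\}.\tag{2}$$

### 3.1 Risk Measures and the Entropic Index

A *risk measure* is a real functional $\rho$ that depends only on the law of $X$, is monotone, and satisfies $\rho(0)=0$ and $\rho(X+x)=\rho(X)+x$. It is then monotone for stochastic dominance and 1-Lipschitz in $\|\cdot\|$. We write $\rho_P(v)$ for $\rho(v(x))$ with $x\sim P$.

Throughout, $\rho$ is either concave in $X$ (*risk-averse*) or convex in $X$ (*risk-seeking*). The reflection $\check\rho(X)=-\rho(-X)$ exchanges the two classes. The definitions below are stated for risk-averse $\rho$, and for risk-seeking $\rho$ they refer to $\check\rho$.

Let $\mathrm{ERM}_\beta(X)=-\beta^{-1}\log\mathbb Ee^{-\beta X}$. A pair $(\beta,c)$ with $\beta>0$ and $c\ge0$ *dominates* $\rho$ if $\rho(X)\ge\mathrm{ERM}_\beta(X)-c$ for all $X$. It dominates *up to span $B$* if this holds whenever $\mathrm{sp}(X)\le B$. The *entropic index* $\beta_\rho\in[0,\infty]$ is given by (1).

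A *tilt* at $(P,X)$ is a supergradient $Q$ of the concave function $\rho_P$ at $X$. Tilts always exist, and they are probability vectors with $Q\ll P$. For a tilt, put
$$L=dQ/dP,\qquad \mathrm{KL}=\mathrm{KL}(Q\|P),\qquad\alpha=\rho_P(X)-QX.$$
The supergradient inequality reads
$$\rho_P(Y)\le QY+\alpha\quad\text{for all }Y.\tag{3}$$
Taking $Y=0$ shows that $\alpha\ge0$.

**Lemma 1 (Dual form of the index).** *Let $\rho$ be risk-averse.*

1. *If $(\beta,c)$ dominates $\rho$, then every tilt has $\mathrm{KL}\le\beta(\alpha+c)$.*
2. *The index $\beta_\rho$ is the supremum of $\frac1k\sum_i\mathrm{KL}_i$ over finite lists of tilts, at arbitrary pairs $(P_i,X_i)$, with $\frac1k\sum_i\alpha_i<1$.*
3. *If $\beta_\rho=0$, then $\rho$ is the expectation.*

Think of an adversary who pays $\alpha$ to replace $P$ by $Q$. The index is the relative entropy it can buy per step with one unit of reward per step.

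**Definition (Regularity).** A measure with $\beta_\rho<\infty$ is *regular* if the infimum in (1) is approached by dominating pairs $(\beta,c)$ with the following property. For every $\zeta>0$ and all large $B$, each $(P,X)$ with $\mathrm{sp}(X)\le B$ has a tilt satisfying
$$Q\Big(\log L>\zeta B+\beta\,(\rho_P(X)-X)_+\Big)\le\zeta/B.\tag{4}$$
It is *strongly regular* if the same holds with $0$ on the right of (4).

Appendix C computes the indices behind the table. It shows that ERM, CVaR and mean-variance are strongly regular. So is every OCE of finite index whose utility grows subexponentially. Every spectral measure of finite index is regular.

### 3.2 Discounted Markov Decision Processes with Recursive Risk

An MDP has $S$ states, $A\ge2$ actions, transition laws $P_{s,a}$, known rewards $R(s,a)\in[0,1]$, a discount $\gamma$ and an initial law $\nu$. Policies are stationary and deterministic. The value $V^\pi$ is the fixed point of
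$$(\mathcal T^\pi v)(s)=R(s,\pi(s))+\gamma\rho_{P_{s,\pi(s)}}(v).$$
These operators are monotone $\gamma$-contractions, so some policy $\pi^\star$ is optimal at every state. Its value is $V^\star$. We write $V(\nu)=\sum_s\nu(s)V(s)$.

Let $\mathcal T$ be an operator of this form with fixed point $v_{\mathcal T}$, and let $e\ge0$. Considering a state where the difference is largest gives
$$v\le\mathcal Tv+e\ \Rightarrow\ v\le v_{\mathcal T}+He,\qquad v\ge\mathcal Tv-e\ \Rightarrow\ v\ge v_{\mathcal T}-He.\tag{5}$$

### 3.3 Offline RL under Recursive Risk

The learner receives $N$ independent triples $(s,a,s')$ with $(s,a)\sim d^{\rm b}$ and $s'\sim P_{s,a}$. As in the lower bound of [1], $d^{\rm b}$ may be any distribution. Let $d^\star(s)=(1-\gamma)\sum_t\gamma^t\mathbb P(s_t=s)$ under $\pi^\star$ and $\nu$, and define
$$C^\star_{\rm clipped}=\max_{s:\,d^\star(s)>0}\frac{\min\{d^\star(s),1/S\}}{d^{\rm b}(s,\pi^\star(s))}.$$

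Fix $\rho,\gamma,S,A$ and $C\ge1$. Let $N^\star(\eta)$ be the least $N$ for which some learner achieves $V^\star(\nu)-V^{\widehat\pi}(\nu)\le\eta H$ with probability at least $3/4$. The learner may randomize. It must succeed on every instance that has an optimal policy with $C^\star_{\rm clipped}\le C$.

## 4 The Tail-VI-LCB Algorithm

The algorithm of [1] subtracts a penalty tailored to ERM. We instead lower every tail probability of the next value, which needs no tuning to $\rho$.

Let $N(s,a)$ be the number of samples at $(s,a)$ and $\widehat P_{s,a}$ their empirical law. For a failure probability $\delta$, put
$$\ell=\log\frac{8S^2AN}{\delta},\qquad\varphi_n(x)=\sin^2\Big(\big(\arcsin\sqrt x-\sqrt{\ell/n}\big)_+\Big).$$
For $v\in[0,H]^S$, let $Z_{s,a}(v)$ be a nonnegative variable with
$$\mathbb P(Z_{s,a}(v)>t)=\varphi_{N(s,a)}\big(\widehat P_{s,a}(v>t)\big),\qquad t\ge0.$$
Set $Z_{s,a}(v)=0$ if $N(s,a)=0$.

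**The pessimistic Bellman operator.** Define
$$\widehat\rho_{s,a}(v)=\rho(Z_{s,a}(v)),\qquad(\widehat{\mathcal T}v)(s)=\max_a\{R(s,a)+\gamma\widehat\rho_{s,a}(v)\}.$$

**Lemma 2 (Contraction).** *The operator $\widehat{\mathcal T}$ is a monotone $\gamma$-contraction of $[0,H]^S$.*

*Proof.* Suppose $v\le v'+d$ with $d\ge0$. Since $\varphi_n$ is nondecreasing, $Z_{s,a}(v')+d$ stochastically dominates $Z_{s,a}(v)$. Hence $\widehat\rho_{s,a}(v)\le\widehat\rho_{s,a}(v')+d$. ∎

> **Algorithm 1: Tail-VI-LCB**
> 1. Starting from $0$, apply $\widehat{\mathcal T}$ a total of $\lceil H\log(2N)\rceil$ times. Call the result $\widehat V$.
> 2. Return $\widehat\pi(s)\in\arg\max_a\{R(s,a)+\gamma\widehat\rho_{s,a}(\widehat V)\}$.

Each iteration sorts one vector and evaluates $\rho$ on $SA$ finitely supported laws. The fixed point $\widehat V^\star$ of $\widehat{\mathcal T}$ satisfies
$$\widehat V\le\widehat{\mathcal T}\widehat V\le\widehat V^\star\le\widehat V+H/(2N).\tag{6}$$

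### 4.1 Performance Guarantee

**Theorem 1 (Sample complexity of Tail-VI-LCB).** *Let $\eta,\zeta,\delta\in(0,1)$ and $C^\star_{\rm clipped}\le C$. Define $G$ in either of the following cases.*

*(a) The pair $(\beta,c)$ dominates $\rho$ up to span $(1+c)H/\eta$. Put $G=\exp\big(\beta(1+c)H(1/\eta-1)\big)$.*

*(b) The measure $\rho$ is regular, $\kappa>\beta_\rho$ and $H\ge H_0(\rho,\kappa,\zeta)$. Put $G=\eta^{-\kappa H}$. For strongly regular $\rho$, the threshold $H_0$ does not depend on $\zeta$.*

*If*
$$N\ge2^{11}\,G\,SCH^2\ell/\zeta^2,$$
*then $V^\star(\nu)-V^{\widehat\pi}(\nu)\le(\eta+\zeta)H$ with probability at least $1-\delta$.*

Neither bound involves $d^\star_{\min}$ or coverage under perturbed dynamics. Part (a) holds for every $\gamma$.

## 5 Sample Complexity Lower Bound

**Theorem 2 (Lower bound).** *Let $A\ge2$ and $C\ge1$.*

*(a) Let $\rho$ be arbitrary, $0<\kappa<\beta_\rho$ and $\eta_0\in(0,1)$. For all $H\ge H_0(\rho,\kappa,\eta_0)$, $\eta\le\eta_0$ and $S\ge H^2\log(1/\eta)$,*
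$$N^\star(\eta)\ge SC\,\eta^{-\kappa H}.$$

*(b) Let $\rho$ be EVaR at level $\tau\in(0,1)$. Fix $\eta\in(0,1)$ and $0<x<\beta_\rho(1/\eta-1)$. For all large $H$ and all $S\ge H$, we have $N^\star(\eta)\ge SCe^{xH}$.*

*(c) Let $\rho$ be arbitrary, $u\in(0,1]$, $H\ge80/u^2$ and $S\ge4H$. If $(\beta,2u)$ fails to dominate $\rho$ up to span $H/4$, then*
$$N^\star(u/8)\ge\frac{uSC}{32H}\,e^{\beta uH/4}.$$

When $C=1$, the hard instances draw their data from the occupancy of the optimal policy itself.

**Corollary 1 (The exponent).** *Fix $\rho\ne\mathbb E$ and $\eta\in(0,1)$. Let $\gamma\to1$ with $S\ge H^2\log(1/\eta)$ and $\log\log(SAC)=o(H)$. Every limit point of $H^{-1}\log(N^\star(\eta)/SC)$ lies in*
$$\big[\,\beta_\rho\log(1/\eta),\ \ \beta_\rho(1/\eta-1)\,\big].$$
*For regular $\rho$ the limit is the left endpoint. For EVaR it is the right endpoint.*

*If $\rho$ is strongly regular, then uniformly over $\varepsilon\le H/2$, $S\ge H^2\log(H/\varepsilon)$, $A$ and $C$,*
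$$SC\Big(\frac H\varepsilon\Big)^{(\beta_\rho-o(1))H}\le N^\star(\varepsilon/H)\le SC\log(SAC)\Big(\frac H\varepsilon\Big)^{(\beta_\rho+o(1))H}.\tag{7}$$

*Proof.* The lower bounds are Theorem 2(a) and (b). For the upper bounds, apply Theorem 1 with $\delta=1/4$ and $\eta-\zeta$ in place of $\eta$. Let $\gamma\to1$ and then $\zeta\to0$. For (7), take $\zeta=\eta/H$ instead. ∎

**Remark 1.** For ERM, $\beta_\rho=|\beta|$. By (7), the power of $1/\varepsilon$ grows like $|\beta|H$. The factor $1/d^\star_{\min}$ therefore cannot simply be deleted from the bound of [1].

Now let the measure $\rho_\gamma$ depend on the discount. Allowing rewards in $[0,K]$ amounts to using $X\mapsto\rho_\gamma(KX)/K$. Call the family *efficiently learnable* if, for each fixed $K\ge1$ and $\eta\in(0,1)$, the corresponding $N^\star(\eta)$ is polynomially bounded in $S,A,C,H$ as $\gamma\to1$.

**Corollary 2 (Polynomial learnability).** *The family $(\rho_\gamma)$ is efficiently learnable if and only if the following holds. For all fixed $K,c>0$, there is $\beta_\gamma=O(H^{-1}\log H)$ such that $(\beta_\gamma,c)$ dominates $\rho_\gamma$ up to span $KH$ for all large $H$.*

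*Proof.* Rescaling by $K$ turns domination by $(\beta,c)$ up to span $B$ into domination by $(K\beta,c/K)$ up to span $B/K$.

For sufficiency, use $c=K$ and span $4KH/\eta$. Theorem 1(a), with both accuracy parameters equal to $\eta/2$, then has $G\le e^{4K\beta_\gamma H/\eta}=H^{O(1)}$.

For necessity, suppose $(\beta,c)$ fails to dominate up to span $KH$. Rescale by $K'=\max\{4K,c,1\}$. Apply Theorem 2(c) with $u=c/(2K')$, $S=\lceil4H\rceil$, $A=2$ and $C=1$. This gives $N^\star(u/8)\ge(u/8)e^{\beta cH/8}$, so a polynomial bound forces $\beta=O(H^{-1}\log H)$. ∎

## 6 Analysis: Proof of Theorem 1

### 6.1 Preliminaries

We show that the statistical error acts like a rare event that ends the process. We then bound how much any rare event can change a recursive value.

A *stopped chain* consists of a finite set $\mathcal S$, rewards $r:\mathcal S\to[0,1]$, and transition laws $K_s$ on $\mathcal S\cup\{\dagger\}$. For $x\in[0,H]$, let $U_x$ solve
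$$U_x(\dagger)=x,\qquad U_x(s)=r(s)+\gamma\rho_{K_s}(U_x).$$
It takes values in $[0,H]$ and is nondecreasing in $x$. The comparison (5) applies to functions that equal $x$ at $\dagger$.

Let $p$ solve $p(\dagger)=1$ and $p(s)=\gamma K_sp$. This is the discounted probability of reaching $\dagger$.

Replacing $(\rho,r)$ by $(\check\rho,1-r)$ replaces $U_x$ by $H-U_{H-x}$. It preserves $p$ and each difference $U_{H-x}-U_x$. *In statements about these quantities we may therefore assume that $\rho$ is risk-averse.*

**Lemma 3 (Influence of a rare event).** *The following hold pointwise in every stopped chain.*

*(a) With the hypothesis and the $G$ of Theorem 1(a), $U_H-U_0\le H(\eta+Gp)$.*

*(b) If $\rho$ is regular, $\kappa>\beta_\rho$, $\zeta>0$ and $H\ge H_0(\rho,\kappa,\zeta)$, then*
$$U_H-U_0\le H\big(p^{1/(\kappa H)}+\zeta\big).$$
*For strongly regular $\rho$, one may take $\zeta=0$.*

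For $\xi\in(0,1/2]$, put $q(s,a)=\min\{1,16\ell/(\xi N(s,a))\}$.

**Lemma 4 (Confidence bounds).** *With probability at least $1-\delta/2$, every $(s,a)$ has a law $K_{s,a}$ on $\mathcal S\cup\{\dagger\}$ with the following properties. It satisfies $K_{s,a}\le P_{s,a}$ on $\mathcal S$ and $K_{s,a}(\dagger)=q(s,a)$. With $\widehat V(\dagger)=0$,*
$$\rho_{K_{s,a}}(\widehat V)-2\xi H-\frac{2H}N\le\widehat\rho_{s,a}(\widehat V)\le\rho_{P_{s,a}}(\widehat V)+\frac{2H}N.$$

**Lemma 5 (Counts; compare [1, Lemma 4]).** *With probability at least $1-\delta/2$,*
$$\sum_sd^\star(s)\,q(s,\pi^\star(s))\le\frac{64SC\ell}{\xi N}.$$

### 6.2 Proof of Theorem 1

Take $\xi=\zeta/(8H)$ and work on the events of Lemmas 4 and 5. By (6) and Lemma 4, $\widehat V\le\mathcal T^{\widehat\pi}\widehat V+2H/N$. Hence (5) gives
$$V^{\widehat\pi}\ge\widehat V-2H^2/N.$$

Consider the stopped chain with $K_s=K_{s,\pi^\star(s)}$ and $r(s)=R(s,\pi^\star(s))$. Moving mass to a state of value $H$ cannot lower $\rho$, so $V^\star\le U_H$. By (6) and Lemma 4,
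$$\widehat V(s)\ge r(s)+\gamma\rho_{K_s}(\widehat V)-2\xi H-3H/N.$$
Thus $\widehat V\ge U_0-2\xi H^2-3H^2/N$. Combining these bounds,
$$V^\star-V^{\widehat\pi}\le U_H-U_0+\zeta H/4+5H^2/N.$$

In both cases of the theorem, Lemma 3 gives $U_H-U_0\le H(\eta+\zeta/4+Gp)$. In case (b) we apply it with $\zeta/4$ and use $p^{1/(\kappa H)}\le\eta+p\,\eta^{-\kappa H}$.

Since $K_s\le P_{s,\pi^\star(s)}$ on $\mathcal S$,
$$p(\nu)\le H\sum_sd^\star(s)q(s,\pi^\star(s))\le\frac{512SCH^2\ell}{\zeta N}\le\frac\zeta{4G}.$$
Also $5H/N\le\zeta/4$. Averaging over $\nu$ completes the proof. ∎

## 7 Conclusions

The entropic index fixes the leading exponent of offline sample complexity for every regular risk measure. For all other measures it confines the exponent to an interval whose ends are attained.

Our bounds leave factors $\eta^{-o(H)}$ undetermined, and the sharp lower bound assumes $S\ge H^2\log(1/\eta)$. We have not located irregular measures other than EVaR within the interval.

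## Appendix A: Proofs of the Upper Bound

### A.1 Proof of Lemma 3(a)

Put $k=\eta/(1+c)$ and define $Y$ by $U_0=(1-k)U_H+kY$. Then $Y$ takes values in $[H-H/k,H]$, and $Y(\dagger)=H-H/k$. Concavity of $\rho$, followed by domination, gives
$$Y(s)\ge r(s)+\gamma\rho_{K_s}(Y)\ge-\frac\gamma\beta\log K_se^{-\beta Y}-\gamma c.$$
Consequently $Z=e^{-\beta(Y+cH)}$ satisfies
$$Z(s)\le(K_sZ)^\gamma\le1+\gamma K_s(Z-1).$$
Since $Z(\dagger)=G$, iteration gives $\log Z\le Z-1\le p(G-1)\le pG\log G$. Therefore
$$U_H-U_0=k\big(U_H+cH+\beta^{-1}\log Z\big)\le\eta H+(1-\eta)HGp.\qquad∎$$

### A.2 Proof of Lemma 3(b)

**Step 1: constants.** Choose a pair $(\beta,c)$ as in the definition of regularity, with $\beta(1+c)<\kappa$. Choose $\beta_1>\beta$ and $c_1>c$ with $\beta_1(1+c_1)<\kappa$. In this proof, $\delta\in(0,1/2)$ is a constant so small that
$$\beta_1(1+c_1)<(1-\delta)\kappa,\quad c_1^\delta(1+c_1)^{1-\delta}\ge1,\quad(1+\delta)\beta\le\beta_1,\quad2\delta\le\beta_1(c_1-c).$$
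By Lemma 1, every tilt satisfies
$$(1+\delta)\mathrm{KL}+2\delta\le\beta_1(\alpha+c_1).\tag{8}$$

Put $\theta=\kappa H$ and
$$f(v)=H\Big(\frac{v+c_1H}{(1+c_1)H}\Big)^{1-\delta},\qquad0\le v\le H+c_1.$$
Then $f(H)=H$ and $0<f'\le1$. For large $H$ we also have $(\log f)'\ge\beta_1/\theta$. Extend $f$ continuously to $[0,\infty)$ by setting $(\log f)'=\beta_1/\theta$ beyond $H+c_1$. Two properties follow:

- **(F1)** $e^{\beta_1y/\theta}f(x)\le f(x+y)$ for all $x,y\ge0$.
- **(F2)** For $j\in[0,1]$, the function $\min\{H,jf\}$ is 1-Lipschitz. This uses $\beta_1\le\kappa$.

**Step 2: reduction to one transition.** Write
$$V=U_H,\qquad g=p^{1/\theta}f(V),\qquad X=V-g.$$
Then $0\le g\le H$, $\mathrm{sp}(X)\le2H$ and $X(\dagger)=0$. Fix $s$, and put $K=K_s$, $m=\rho_K(V)$ and $j=(Kp)^{1/\theta}$. We will show that
$$\rho_K(X)\ge m-jf(m+c_1)-\zeta.\tag{9}$$

This suffices. We have $V(s)\ge\gamma m$ and $f(\gamma m)\ge\gamma^{1-\delta}f(m+c_1)$. Once $1/\theta\le\delta$, it follows that
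$$g(s)=\gamma^{1/\theta}jf(V(s))\ge\gamma jf(m+c_1).$$
So (9) gives $X(s)\le r(s)+\gamma\rho_K(X)+\zeta$. By (5), $X\le U_0+\zeta H$, which implies the lemma.

Inequality (9) is immediate if $j=0$. It is also immediate if $\rho_K(X)\ge(1-j)H$, because $v-jf(v)$ is nondecreasing on $[0,H]$. Assume from now on that $j>0$ and $\rho_K(X)<(1-j)H$.

Take a tilt $Q$ at $(K,X)$ satisfying (4) with $B=2H$. Let $\mathcal E$ be the event in (4), so that $HQ(\mathcal E)\le\zeta$. Put $\lambda=2\zeta H$.

**Step 3: splitting the increase of $p$.** Let $\lambda_0=\log(1/\delta)$. Define the following functions of the next state:
$$y=\log\Big(\delta+\frac p{Kp}\Big),\qquad d=\min\Big\{\frac{(y-\lambda_0)_+}{\beta_1},\,H-V\Big\},\qquad z=y-\beta_1d.$$
We have $Ke^y=1+\delta$ and $Ke^{(y-\lambda_0)_+}\le1+2\delta$. Hence (2) gives
$$Qy\le\mathrm{KL}+\delta,\qquad\beta_1Qd\le Q(y-\lambda_0)_+\le\mathrm{KL}+2\delta.\tag{10}$$
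By (F1),
$$g\le je^{z/\theta}f(V+d).\tag{11}$$

On the support of $Q$, put $w=y-\log L$, so that $Qe^w\le2$. Note that $z\ge-\lambda_0$ everywhere.

Consider a point of this support, outside $\mathcal E$, at which $z>\lambda_0$. There $d=H-V$, so (11) gives $jH\ge ge^{-z/\theta}$. Hence $g-jH\le gz/\theta\le z/\kappa$, and
$$\rho_K(X)-X\le(1-j)H-V+g\le d+z/\kappa.$$
Since the point is outside $\mathcal E$,
$$z=w+\log L-\beta_1d\le w+\lambda+\beta z/\kappa.$$
Thus $z\le M(w+\lambda)$ there, where $M=(1-\beta/\kappa)^{-1}$.

**Step 4: an exponential moment.** Let $\bar z=z$ outside $\mathcal E$ and $\bar z=\min\{z,\lambda_0\}$ on $\mathcal E$. Put $t=1/(\delta\theta)$, and take $H$ so large that $4Mt\le1$.

At each point of the support of $Q$, one of three cases holds:

- $|\bar z|\le\lambda_0$;
- $0<\bar z\le\min\{y,2M\lambda\}$;
- $0<\bar z\le2Mw$.

Therefore
$$\bar z^2e^{t\bar z_+}\le\lambda_0^2e^{t\lambda_0}+2M\lambda e^{2Mt\lambda}y_++9M^2e^w.$$
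By (10), $Qy_+\le\mathrm{KL}+\lambda_0+1$. Also $t\lambda=2\zeta/(\delta\kappa)$, and $t\to0$ as $H\to\infty$.

It is enough to prove the lemma for small $\zeta$. For $\zeta$ below a constant depending only on Step 1, and $H$ large, we obtain
$$t\,Q[\bar z^2e^{t\bar z_+}]\le\delta(\mathrm{KL}+1).$$
Now use $e^x\le1+x+x^2e^{x_+}$ together with $\bar z\le z$, (10) and (8):
$$t^{-1}\log Qe^{t\bar z}\le Qy-\beta_1Qd+\delta(\mathrm{KL}+1)\le\beta_1(\alpha+c_1-Qd).\tag{12}$$
The right side is nonnegative by (8) and (10).

**Step 5: conclusion.** The function $f^{1/(1-\delta)}$ is affine on $[0,H]$, and $V+d\le H$. Apply (11), Hölder's inequality, (12) and (F1):
$$Qg\le j\,(Qe^{t\bar z})^\delta f(QV+Qd)+HQ(\mathcal E)\le jf(QV+\alpha+c_1)+\zeta.$$
By (3), $\Delta=QV+\alpha-m$ is nonnegative. Since also $Qg\le H$, property (F2) gives
$$Qg\le jf(m+c_1)+\Delta+\zeta.$$
Finally, $\rho_K(X)=QV-Qg+\alpha=m+\Delta-Qg$. This proves (9).

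If $\rho$ is strongly regular, use one fixed small $\zeta$ in (4). Then $Q(\mathcal E)=0$, and the additive error disappears. ∎

### A.3 Proof of Lemma 4

**Step 1: leaving out one state.** Condition on the sampled state-action pairs. For $u\in[0,H]$, let $v^{s,u}$ be the fixed point of the operator that equals $u$ at $s$ and agrees with $\widehat{\mathcal T}$ elsewhere. It is independent of the transitions observed from $s$.

By Lemma 2, $\|v^{s,u}-v^{s,u'}\|\le|u-u'|$. Moreover $v^{s,u}=\widehat V^\star$ for $u=\widehat V^\star(s)$. By (6), some $u$ in the grid $\{0,H/N,\dots,H\}$ therefore has $\|v^{s,u}-\widehat V\|\le H/N$.

**Step 2: concentration.** Fix $(s,a)$ with $n=N(s,a)\ge1$ and a grid point $u$. Fix one of the at most $S$ nonempty sets $\{v^{s,u}>t\}$. Let $x=\sin^2\vartheta$ and $\widehat x=\sin^2\widehat\vartheta$ be its true and empirical probabilities, with angles in $[0,\pi/2]$.

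Chernoff's bound gives $\mathrm{kl}(\widehat x\|x)\le\ell/n$ with probability at least $1-2e^{-\ell}$. A union bound makes this hold for all choices with probability at least $1-\delta/2$. By Jensen's inequality,
$$\mathrm{kl}(\widehat x\|x)\ge-2\log\cos(\widehat\vartheta-\vartheta)\ge(\widehat\vartheta-\vartheta)^2.$$
Thus $x\ge\varphi_n(\widehat x)\ge\sin^2(\vartheta-h)$, where $h=\min\{\vartheta,2\sqrt{\ell/n}\}$. Furthermore,
$$x-\sin^2(\vartheta-h)=\sin(2\vartheta-h)\sin h\le2h\sqrt{x(1-x)}+h^2\le\xi x(1-x)+\frac{8\ell}{\xi n}.$$
Put $\psi(x)=x-\xi x(1-x)$. Its derivative lies in $[1-\xi,1+\xi]$, so it is at least $1/2$. It follows that
$$\psi\big((x-q(s,a))_+\big)\le\varphi_n(\widehat x)\le x.\tag{13}$$

**Step 3: the law $K_{s,a}$.** Let $v=v^{s,u}$ be the grid function within $H/N$ of $\widehat V$, and set $v(\dagger)=0$. Obtain $K_{s,a}$ from $P_{s,a}$ by moving mass $q(s,a)$ to $\dagger$, taken from the highest values of $v$. Then
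$$K_{s,a}(v>t)=(P_{s,a}(v>t)-q(s,a))_+,\qquad t\ge0.$$
Applying $\psi$ to a tail function multiplies each atom by a factor in $[1-\xi,1+\xi]$. So (13), stochastic monotonicity and Lemma 7 below give
$$\rho_{K_{s,a}}(v)-2\xi H\le\widehat\rho_{s,a}(v)\le\rho_{P_{s,a}}(v).$$
This is trivially true when $N(s,a)=0$. All three functionals are 1-Lipschitz, so replacing $v$ by $\widehat V$ costs at most $2H/N$ in each inequality. ∎

### A.4 Proof of Lemma 5

Write $\mu_s=d^{\rm b}(s,\pi^\star(s))$. By Chernoff's bound, with probability at least $1-Se^{-\ell}\ge1-\delta/2$, we have $N(s,\pi^\star(s))\ge N\mu_s/2$ whenever $N\mu_s\ge8\ell$. On this event,
$$q(s,\pi^\star(s))\le\frac{32\ell}{\xi N\mu_s}\quad\text{for every }s,$$
because the right side exceeds $1$ when $N\mu_s<8\ell$. Finally, $d^\star(s)/\mu_s\le C(1+Sd^\star(s))$ whenever $d^\star(s)>0$. These bounds sum to at most $2SC$. ∎

## Appendix B: Proof of the Minimax Lower Bound

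### B.1 Preliminary Facts

In this appendix, $\delta$ denotes a small constant.

**Lemma 6 (From a rare event to a hard instance).** *Let $\delta\in(0,1/4)$, $j=\lceil\log_2(1/\delta)\rceil$ and $H\ge j/\delta$. Suppose a stopped chain with $n$ states has a state $s_0$ such that*
$$(1-4\delta)\big(U_{(1-\delta)H}(s_0)-U_{\delta H}(s_0)\big)\ge\eta H.\tag{14}$$
*If $S\ge4(n+j)$, then*
$$N^\star(\eta)\ge\frac{\delta SC}{2(n+j)\,p(s_0)}.$$

*Proof.* Take $M=\lfloor(S-2)/(n+j)\rfloor\ge S/(2(n+j))$ disjoint copies of the chain. Actions have no effect inside them. Let $\nu$ be uniform on the copies of $s_0$. Add absorbing states $s_G$ and $s_B$, with rewards $1$ and $0$. Leave any remaining states unreachable.

In each copy, replace $\dagger$ by a lock made of $j$ consecutive states with reward $0$. The lock has a key in $\{0,1\}^j$. At its $i$th state, the action equal to the $i$th key bit advances, and every other action leads to $s_B$. Advancing from the last state leads to $s_G$.

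Entering the lock is worth $\gamma^jH\ge(1-\delta)H$ to a policy that plays the key, and $0$ to any other. Let $\pi^\star$ play the keys, and action $0$ elsewhere.

Let $d^{\rm b}$ give weight $1/C$ to the state-action occupancy of $\pi^\star$, and the remaining weight to $(s_B,0)$. Then $C^\star_{\rm clipped}\le C$. The law of the sampled states does not depend on the keys.

Draw the keys independently and uniformly. A sampled state lies in a given lock with probability at most $p(s_0)/(MC)$. If no sampled state does, the data are independent of that lock's key. Hence, when $N\le\delta MC/p(s_0)$, the learner opens that lock with probability at most $\delta+2^{-j}\le2\delta$.

By Markov's inequality, with probability at least $1/2$ the learner opens fewer than $4\delta M$ locks. Its loss then exceeds $\eta H$, by (14). Some choice of keys therefore makes it fail with probability at least $1/2$. ∎

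By the reflection in Section 6.1, it suffices to construct chains for risk-averse $\rho$.

### B.2 Proof of Theorem 2(a)

**Step 1: parameters.** Choose $\kappa<\kappa'<\beta_\rho$ and $a\in(\kappa/\kappa',1)$. Lemma 1 provides tilts $Q_i$ at $(P_i,X_i)$, for $i=1,\dots,k$, with
$$\bar\alpha=\frac1k\sum_i\alpha_i<1,\qquad\frac1k\sum_i\mathrm{KL}_i>\kappa'.$$
Put $Y_i=X_i-\rho_{P_i}(X_i)+\bar\alpha$. Then $\rho_{P_i}(Y_i)=\bar\alpha$ and $\sum_iQ_iY_i=0$.

Fix $\delta>0$ so small that
$$\bar\alpha\le1-2\delta,\qquad a(1+2\delta)<1,\qquad1-6\delta\ge\eta_0^{\,1-a(1+2\delta)}.$$
Set $T=k\lceil\log^2H\rceil$, $T'=\lceil\delta T\rceil$ and $J=\lfloor aH\log(1/\eta)/T\rfloor$.

**Step 2: transitions.** The chain has $J$ consecutive blocks, and $s_0$ is the start of the first. A block begins with $T$ independent draws that cycle through $P_1,\dots,P_k$.

The state records the block and how often each outcome of each $P_i$ has occurred within it. It therefore determines two sums over the current block: the *balance* $Z$, which adds up the values $Y_i$, and $\Lambda$, which adds up the values $\log L_i$.

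After $T$ draws, call the state *typical* if
$$|Z|\le\delta^2T/2\qquad\text{and}\qquad\Lambda\ge\kappa'T.$$
An atypical state is absorbing and keeps its balance. A typical state begins a deterministic path of $T'$ steps, along which the balance moves linearly to $0$. The path ends at the start of the next block, or at $\dagger$ after the last block.

The chain has $n\le J(\log H)^{O(1)}$ states.

**Step 3: rewards.** Put $V=(1-\delta)H+Z$ and define
$$r(s)=V(s)-\gamma\rho_{K_s}(V)=1-\delta+\big[Z(s)-\rho_{K_s}(Z)\big]+\rho_{K_s}(Z)/H.$$
The bracket equals $-\bar\alpha$ during the draws and $0$ at absorbing states. On the deterministic paths it lies in $[-\delta/2,\delta/2]$. The last term is $O(T/H)$. Hence $r\in[0,1]$ for large $H$, and by construction $V=U_{(1-\delta)H}$.

**Step 4: the end of the chain matters.** Let $W=V-U_{\delta H}\ge0$. At a state that draws from $P_i$, the next value of $V$ is $X_i$ plus a constant. So $Q_i$ is a tilt there, and (3) gives $W(s)\ge\gamma Q_iW$. At a deterministic step, $W(s)$ equals $\gamma$ times its next value.

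Under the laws $Q_i$, the final balance has mean $0$. The mean of $\Lambda/T$ exceeds $\kappa'$ by a constant, and all summands are bounded. By Hoeffding's inequality, a block is typical under these laws with probability $1-e^{-\Omega(T)}$. This is at least $\gamma$ for large $H$.

Since $W(\dagger)=(1-2\delta)H$, for large $H$ we get
$$W(s_0)\ge(1-2\delta)H\gamma^{(T+T'+1)J}\ge(1-2\delta)H\eta^{\,a(1+2\delta)}.$$
The choice of $\delta$ now gives (14) for every $\eta\le\eta_0$.

**Step 5: the end of the chain is rare.** A typical sequence of draws has likelihood ratio at least $e^{\kappa'T}$. Under the true laws, a block is therefore typical with probability at most $e^{-\kappa'T}$. Hence
$$p(s_0)\le e^{-\kappa'TJ}\le e^{\kappa'T}\eta^{\,a\kappa'H}.$$
For large $H$, we have $4(n+j)\le H^2\log(1/\eta)$. Lemma 6 gives
$$N^\star(\eta)\ge\frac{2\delta e^{-\kappa'T}}{H^2\log(1/\eta)}\,SC\,\eta^{-a\kappa'H}.$$
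Since $a\kappa'>\kappa$ and $T=O(\log^2H)$, this exceeds $SC\eta^{-\kappa H}$ for large $H$, uniformly in $\eta\le\eta_0$. ∎

### B.3 Proof of Theorem 2(b)

EVaR is given by $\rho_P(X)=\min\{QX:\mathrm{KL}(Q\|P)\le h\}$, where $h=\log(1/\tau)$ [20]. Its index is $h$ (Appendix C.2). Choose $x<x'<h(1/\eta-1)$.

Take a single state $s_0$ with reward $1$. It moves to $\dagger$ with probability $e^{-x'H}$ and otherwise stays. Then $p(s_0)\le He^{-x'H}$ and $U_{(1-\delta)H}(s_0)\ge(1-\delta)H$.

For large $H$, the law that moves to $\dagger$ with probability $q=h/(x'H)$ has relative entropy at most $qx'H=h$. So $D=H-U_{\delta H}(s_0)$ satisfies
$$D\ge\gamma\big((1-q)D+q(1-\delta)H\big).$$
This gives
$$\frac DH\ge(1-\delta)\frac{\gamma h}{x'+\gamma h}.$$
Since $h/(x'+h)>\eta$, condition (14) holds for small $\delta$ and large $H$. Lemma 6 completes the proof. ∎

### B.4 Proof of Theorem 2(c)

Choose $X$ with $\mathrm{sp}(X)\le H/4$ and $\rho(X)<\mathrm{ERM}_\beta(X)-2u$. Put $\delta=u/16$.

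The states are the integers $1\le i\le H/2$ and one absorbing state. All rewards equal $1$. From $i$, draw a copy of $X$ and set
$$i'=\big\lceil i+1+(\rho(X)-X)/u\big\rceil.$$
The chain moves to the absorbing state if $i'\le0$, to $\dagger$ if $i'>H/2$, and to $i'$ otherwise. It starts at $s_0=\lfloor H/4\rfloor$.

Let $v(i)=H-ui$, with $v=H$ at the absorbing state and $v(\dagger)=\delta H$. Since $ui'\le3H/4+2\le(1-\delta)H$, the next value of $v$ is always at most
$$H-ui'\le H-u(i+1)-\rho(X)+X.$$
Hence $1+\gamma\rho_{K_i}(v)\le H-\gamma u(i+1)\le v(i)$, and (5) gives $U_{\delta H}\le v$. Also $U_{(1-\delta)H}\ge(1-\delta)H$. The left side of (14) is therefore at least
$$\tfrac34\,u\,(H/4-1-H/16)\ge uH/8.$$

By the choice of $X$, we have $\mathbb Ee^{\beta u(i'-i)}\le1$. Optional stopping, as in Lundberg's ruin bound, gives $p(s_0)\le e^{-\beta uH/4}$.

Finally, $j\le5/u$, so $H\ge j/\delta$ and $n+j\le H$. Apply Lemma 6. ∎

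## Appendix C: Supporting Lemmas

### C.1 Proof of Lemma 1

By (3), domination and (2),
$$\alpha\ge\sup_Y\{\mathrm{ERM}_\beta(Y)-QY\}-c=\mathrm{KL}/\beta-c.$$
This proves part 1. It also shows that the supremum $\kappa$ in part 2 is at most $\beta_\rho$.

For the converse, suppose $\kappa<\infty$. For $a\ge0$, let $h(a)$ be the supremum of the mean KL over finite convex combinations of tilts whose mean $\alpha$ is at most $a$. Tilts at constants have $\alpha=0$, so $h$ is nonnegative, concave and nondecreasing.

Rational approximation of the weights gives $h(a)\le\kappa$ for $a<1$. By concavity, $h$ is finite and $h(1)\le\kappa$. A supporting line at $1$ then gives $a_0,b\ge0$ such that $a_0+b\le\kappa$ and every tilt has $\mathrm{KL}\le a_0+b\alpha$.

For any $\beta>b$ and any tilt at $(P,X)$, formula (2) yields
$$\rho_P(X)=QX+\alpha\ge QX+\frac{\mathrm{KL}-a_0}\beta\ge\mathrm{ERM}_\beta(X)-\frac{a_0}\beta.$$
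Thus $\beta_\rho\le\beta+a_0$. Letting $\beta\downarrow b$ proves part 2.

If $\beta_\rho=0$, then $a_0=b=0$, so every tilt equals $P$. Hence $\rho_P(X)=PX$. ∎

### C.2 The Examples

**ERM.** Let $\beta>0$. The tilt has $\log L=\beta(\rho_P(X)-X)$ and $\mathrm{KL}=\beta\alpha$, and every $\alpha\ge0$ occurs. So the index is $\beta$. The pair $(\beta,0)$ shows strong regularity. Reflection handles $\beta<0$.

**Spectral measures and CVaR.** Let $\rho(X)=\int_0^1\sigma(u)F_X^{-1}(u)\,du$, where $\sigma$ is a nonincreasing probability density. Put $h=\int\sigma\log\sigma$.

Couple the outcome $\omega\sim P$ with a uniform variable $U$ so that $X=F_X^{-1}(U)$. By the rearrangement inequality, $L=\mathbb E[\sigma(U)\mid\omega]$ defines a tilt with $\alpha=0$. By Jensen's inequality, its KL is at most $h$.

If $h<\infty$, formula (2) shows that $(\beta,h/\beta)$ dominates $\rho$ for every $\beta>0$. So $\beta_\rho\le h$. Conversely, take $X=\lfloor2^nU\rfloor$ and let $n\to\infty$. Then $L\to\sigma(U)$ almost surely, and Fatou's lemma with Lemma 1 gives $\beta_\rho\ge h$.

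When $h<\infty$, Jensen's inequality also gives
$$Q(\log L>\lambda)\le\frac2\lambda\int\sigma\,(\log\sigma-\lambda/2)_+=o(1/\lambda).$$
So $\rho$ is regular, and it is strongly regular if $\sigma$ is bounded. CVaR has $\sigma=\tau^{-1}\mathbf 1_{[0,\tau]}$ and index $\log(1/\tau)$.

**EVaR.** By (2), the pair $(\beta,\beta^{-1}\log(1/\tau))$ dominates it for every $\beta>0$. It lies below CVaR at the same level. Its index is therefore $\log(1/\tau)$.

**Mean-variance.** The monotone version [19] is
$$\rho_P(X)=\min_Q\{QX+\chi^2(Q\|P)/(2b)\}.$$
The tilt is the unique minimizer. It has $\alpha=\chi^2/(2b)$, and $L=b(m-X)_+$ for some constant $m$. In particular $L\le1+b\,\mathrm{sp}(X)$.

We have $\mathrm{KL}\le\log(1+\chi^2)=\log(1+2b\alpha)$. Equality holds for $L=\mathbf 1_E/P(E)$, which is the tilt at $X=-L/b$. By Lemma 1, the index is $\log(1+2b)$. The bound on $L$ gives strong regularity.

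**OCEs.** Let $\rho(X)=\max_m\{m+\mathbb Eu(X-m)\}$, where $u$ is finite, concave and nondecreasing, with $u(0)=0$ and $1\in\partial u(0)$. Some maximizer lies in $[\min X,\max X]$.

If $\mathrm{sp}(X)\le B$, lowering $X$ by $1$ at one outcome $\omega$ lowers $\rho$ by at most $P(\omega)|u(-B-1)|$. By (3), it lowers $\rho$ by at least $Q(\omega)$. Hence $L\le|u(-B-1)|$. So $\rho$ is strongly regular whenever its index is finite and $\log|u(-B)|=o(B)$.

### C.3 Small Reweightings

**Lemma 7.** *Let $X$ and $X'$ take values in $[0,H]$, and let $\xi\le1/2$. Suppose the law of $X'$ has a density in $[1-\xi,1+\xi]$ with respect to the law of $X$. Then $|\rho(X)-\rho(X')|\le2\xi H$.*

*Proof.* By reflection, assume that $\rho$ is risk-averse. It extends by continuity to a law-invariant, concave, monotone, translation-equivariant functional on $L^\infty[0,1]$. By the Kusuoka-type representation in [17], every such functional has the form
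$$\rho(X)=\inf_\mu\Big\{\int\mathrm{CVaR}_\tau(X)\,\mu(d\tau)+v(\mu)\Big\}.$$
Here $\mu$ ranges over probability measures on $[0,1]$, the function $v$ does not depend on $X$, and $\mathrm{CVaR}_0$ is the essential infimum. So it suffices to treat CVaR.

The case $\tau=0$ is clear, since $X$ and $X'$ have the same support. For $\tau>0$,
$$\mathrm{CVaR}_\tau(X)=\max_{m\in[0,H]}\{m-\tau^{-1}\mathbb E(m-X)_+\}.$$
At a maximizer, the subtracted term is at most $H$. Passing from either law to the other multiplies that term by at most $1+2\xi$. ∎
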